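# A Short Proof of the Optimality Conditions for Benson Proper Solutions with Convex n-Set Functions

Claude

*Autonomous unpublished manuscript*

Consider a vector minimization problem with inequality constraints, given by convex differentiable $n$-set functions on a finite atomless measure space with separable $L_1$. We give a short, self-contained proof of Lin's theorem that, under Slater's condition, the proper solutions are the feasible points satisfying the Kuhn–Tucker conditions with positive weights. Properness is taken in Benson's sense. This requires a conic hull that Lin's printed definition omits, and an example shows that the theorem is false without it.

## 1. Introduction

Morris [11] introduced notions of derivative and convexity for functions of a measurable set and proved multiplier rules for them. Corley [2] extended the theory to functions of $n$ sets. Multiobjective problems were studied by Hsia and Lee [7, 8], Lin [9, 10], and Zalmai [14], and Dorosiewicz [4] later obtained first-order conditions from a generalization of Liapunov's convexity theorem.

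Let $(X,\Gamma,\mu)$ be a finite atomless measure space whose space $L_1=L_1(X,\Gamma,\mu)$ is separable. Given $F:\Gamma^n\to\mathbb R^p$ and $G:\Gamma^n\to\mathbb R^m$, the problem is

$$\text{minimize } F(\Lambda)\quad\text{subject to}\quad \Lambda=(\Lambda_1,\dots,\Lambda_n)\in\Gamma^n,\quad G(\Lambda)\leqq 0. \tag{P1}$$

The main theorem of [10], Theorem 3.11, characterizes the proper solutions of (P1) by multipliers when $F$ and $G$ are convex and differentiable and two constraint qualifications hold. Its proof approximates feasible points by strictly feasible ones, using $w^*$-metrizability. It then scalarizes the problem and applies Corley's multiplier theorem. The scalarization [10, Theorem 3.8] also assumes that $F$ is $w^*$-continuous, which is not a hypothesis of the main theorem.

Our proof rests on one observation: a convex differentiable function that is nonpositive at a point generates the same closed cone as its linearization there (Lemma 3.1). Separating this cone from a simplex gives all the multipliers at once, with the objective weights already positive, and the same equivalence gives the converse. We need no scalarization theorem, scalar multiplier rule, Liapunov theorem, or $w^*$-compactness. We also avoid $w^*$-continuity and one of the two qualifications.

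One correction to the statement is unavoidable. Definition 3.6 of [10] is printed without the conic hull in Benson's definition [1], and with that reading the necessity assertion is false (Example 3.4). Theorem 3.2 uses the conic hull. Corollary 3.5 gives the conclusion that survives without it.

Several ingredients are known. First-order expansion along Morris sequences goes back to [11, 2], and the resulting gradient inequality is in [9]. Separation of cones generated by the image of a problem is the image-space method [5, 3]. Convexity of such a closed cone is called near-subconvexlikeness [13], and it is a known hypothesis for multiplier theorems on Benson proper solutions [12]. Projection onto a cone is a standard source of multipliers; see [6] for a recent elementary treatment of ordinary conic programs. The contribution here is the cone identity for $n$-set functions and the short route it gives to Lin's theorem.

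## 2. Preliminaries

For vectors, $x\leqq y$ and $x<y$ are meant in every coordinate. We put $\mathbb R^q_+=\{x:x\geqq0\}$ and $\mathbb R^q_-=-\mathbb R^q_+$. The coordinate vectors are $e_j$, and $e=(1,\dots,1)$. We write $\langle h,u\rangle=\int hu\,d\mu$, denote the characteristic function of a set $S$ by $\chi_S$, and give $\Gamma^n$ the pseudometric

$$d(\Lambda,\Omega)=\Big(\sum_{i=1}^n\mu(\Lambda_i\,\Delta\,\Omega_i)^2\Big)^{1/2}.$$

**Definition 2.1.** A function $H:\Gamma^n\to\mathbb R^q$ is *differentiable* at $\Omega$, with partial derivatives $h^{ij}\in L_1$, if the functions

$$DH_j(\Lambda)=\sum_{i=1}^n\langle h^{ij},\chi_{\Lambda_i}-\chi_{\Omega_i}\rangle,\qquad j=1,\dots,q,$$

have the following property. For each $\eta>0$ there is $\delta>0$ such that $d(\Lambda,\Omega)<\delta$ implies

$$|H_j(\Lambda)-H_j(\Omega)-DH_j(\Lambda)|\le\eta\,d(\Lambda,\Omega)\qquad\text{for all } j.$$

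The partial derivatives of $F$ and $G$ at $\Omega$ are written $f^{ij}$ and $g^{ij}$.

**Definition 2.2.** Let $\Lambda,\Lambda'\in\Gamma^n$ and $t\in[0,1]$. A sequence $V^k\in\Gamma^n$ is a *Morris sequence* for $(\Lambda,\Lambda',t)$ if

$$\langle h,\chi_{V_i^k}\rangle\to(1-t)\langle h,\chi_{\Lambda_i}\rangle+t\langle h,\chi_{\Lambda'_i}\rangle\qquad\text{for all } h\in L_1 \text{ and all } i.$$

The function $H$ is *convex* if, for each such triple and each $j$, some Morris sequence satisfies

$$\limsup_{k\to\infty}H_j(V^k)\le(1-t)H_j(\Lambda)+tH_j(\Lambda').$$

Every function that is convex in the sense of [10] is convex in this sense, since [10] only places further restrictions on the sequences. Morris sequences exist for every triple [11, Proposition 3.2 and Lemma 3.3]. We need that result only for Corollary 3.5, because in Theorem 3.2 their existence is part of the convexity hypothesis.

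For a nonempty set $E\subset\mathbb R^q$, let

$$[E]=\overline{\{r(x+a): r>0,\ x\in E,\ a\in\mathbb R^q_+\}}.$$

This closed cone is stable under addition of $\mathbb R^q_+$, so $E'\subset[E]$ implies $[E']\subset[E]$. In particular $[E]=[\overline E]$, and so $[E]$ is convex whenever $\overline E$ is. Directly from the definition,

$$w\cdot x\ge0\ \text{ for all } x\in[E]\quad\Longleftrightarrow\quad w\geqq0\ \text{ and }\ w\cdot x\ge0\ \text{ for all } x\in E. \tag{1}$$

**Definition 2.3.** Let $A=\{\Lambda\in\Gamma^n:G(\Lambda)\leqq0\}$. A point $\Omega\in A$ is a *proper solution* of (P1) if

$$[F(A)-F(\Omega)]\cap\mathbb R^p_-=\{0\}.$$

It is *Pareto optimal* if no $\Lambda\in A$ has $F(\Lambda)\leqq F(\Omega)$ and $F(\Lambda)\ne F(\Omega)$.

We include the usual proof of the one separation fact that we use.

**Lemma 2.4.** *Let $C\subset\mathbb R^q$ be a closed convex cone and $\Sigma\subset\mathbb R^q$ a compact convex set, both nonempty. They are disjoint if and only if some linear form $x\mapsto w\cdot x$ is nonnegative on $C$ and negative on $\Sigma$.*

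*Proof.* The "if" part is clear. If the sets are disjoint, take $c_0\in C$ and $\sigma_0\in\Sigma$ at minimal distance, and put $w=c_0-\sigma_0\neq0$. Minimality and convexity give $w\cdot c\ge w\cdot c_0$ on $C$ and $w\cdot\sigma\le w\cdot\sigma_0$ on $\Sigma$. Taking $c=0$ and $c=2c_0$ shows that $w\cdot c_0=0$. Hence $w\cdot\sigma_0=-|w|^2<0$. ∎

## 3. Main Results

**Lemma 3.1.** *Let $H:\Gamma^n\to\mathbb R^q$ be differentiable at $\Omega$, with $H(\Omega)\leqq0$, and put $L=H(\Omega)+DH$. Then $[L(\Gamma^n)]$ is convex and is contained in $[H(\Gamma^n)]$. If $H$ is also convex, then $L\leqq H$ and the two cones are equal.*

*Proof.* Along a Morris sequence for $(\Lambda,\Lambda',t)$ we have $L(V^k)\to(1-t)L(\Lambda)+tL(\Lambda')$. Thus $\overline{L(\Gamma^n)}$ is convex, and so is $[L(\Gamma^n)]$.

Fix $\Lambda$ and $\varepsilon>0$. Choose $\eta>0$ with $\eta\,d(\Lambda,\Omega)<\varepsilon$, take $\delta$ from Definition 2.1, and choose $t\in(0,1)$ with $t\,d(\Lambda,\Omega)<\delta$. Let $V^k$ be any Morris sequence for $(\Omega,\Lambda,t)$. Since

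$$\mu(V_i^k\,\Delta\,\Omega_i)=\langle1-2\chi_{\Omega_i},\chi_{V_i^k}-\chi_{\Omega_i}\rangle\to t\,\mu(\Lambda_i\,\Delta\,\Omega_i),$$

we have $d(V^k,\Omega)\to t\,d(\Lambda,\Omega)$. Therefore $\limsup_k|H_j(V^k)-L_j(V^k)|<\varepsilon t$, and for all large $k$,

$$|H_j(V^k)-(1-t)H_j(\Omega)-tL_j(\Lambda)|\le\varepsilon t,\qquad j=1,\dots,q. \tag{2}$$

As $H(\Omega)\leqq0$, (2) gives $H(V^k)\leqq t(L(\Lambda)+\varepsilon e)$, so $L(\Lambda)+\varepsilon e\in[H(\Gamma^n)]$. Letting $\varepsilon\to0$ proves the inclusion.

If $H$ is convex, apply (2) to the sequence that Definition 2.2 provides for $H_j$. This gives $L_j(\Lambda)\le H_j(\Lambda)+\varepsilon$. Hence $L\leqq H$, which proves the reverse inclusion. ∎

The main theorem now follows by one separation.

**Theorem 3.2.** *Let $F$ and $G$ be convex on $\Gamma^n$ and differentiable at $\Omega\in A$. If $\Omega$ is a proper solution of* (P1) *and $G(B)<0$ for some $B\in\Gamma^n$, then there are $\lambda\in\operatorname{int}\mathbb R^p_+$ and $\nu\in\mathbb R^m_+$ such that*

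$$\Big\langle\sum_{j=1}^p\lambda_jf^{ij}+\sum_{j=1}^m\nu_jg^{ij},\ \chi_{\Lambda_i}-\chi_{\Omega_i}\Big\rangle\ge0,\qquad \Lambda_i\in\Gamma,\ i=1,\dots,n, \tag{3}$$

$$\nu_jG_j(\Omega)=0,\qquad j=1,\dots,m. \tag{4}$$

*Conversely, if such $\lambda$ and $\nu$ exist, then $\Omega$ is a proper solution, whether or not $B$ exists.*

*Proof.* Apply Lemma 3.1 to $H=(F-F(\Omega),G)$, and put

$$C=[H(\Gamma^n)]=[L(\Gamma^n)],\qquad K=[F(A)-F(\Omega)],\qquad \Sigma=\operatorname{conv}\{-e_1,\dots,-e_p\}\subset\mathbb R^{p+m}.$$

*The multipliers exist if and only if $C$ misses $\Sigma$.* By Lemma 2.4 and (1), $C$ misses $\Sigma$ exactly when there are $\lambda>0$ and $\nu\geqq0$ with

$$(\lambda,\nu)\cdot L(\Lambda)=\nu\cdot G(\Omega)+\lambda\cdot DF(\Lambda)+\nu\cdot DG(\Lambda)\ge0\qquad\text{for all }\Lambda\in\Gamma^n. \tag{5}$$

Since $G(\Omega)\leqq0$, taking $\Lambda=\Omega$ in (5) gives (4). Changing only the $i$th set of $\Omega$ then gives (3). Conversely, (5) is the sum of the relations (3) and (4).

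*Comparison of $C$ with $K$.* Since $K$ is a cone, $\Omega$ is proper exactly when $K\times\{0\}$ misses $\Sigma$. For $\Lambda\in A$ we have $(F(\Lambda)-F(\Omega),0)\geqq H(\Lambda)$, so $K\times\{0\}\subset C$. This proves the converse assertion of the theorem.

For the direct assertion it remains to show that $(y,0)\in C$ implies $y\in K$. For $s>0$, the point $(y,0)+sH(B)$ lies in the convex cone $C$. It is therefore a limit of points $r_k(H(\Lambda^k)+a^k)$ with $r_k>0$ and $a^k\geqq0$. Their last $m$ coordinates tend to $sG(B)<0$, so $\Lambda^k\in A$ for large $k$. The first $p$ coordinates then give $y+s(F(B)-F(\Omega))\in K$. Letting $s\to0$ yields $y\in K$. ∎

*Remark 3.3.* Relations (3), (4), and $\Omega\in A$ are conditions (12)–(14) of [10, Theorem 3.11]. The qualification (10) of that theorem has not been used, and Slater's condition, numbered (11) there, is needed only for necessity. The definition of properness printed in [10] is

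$$\overline{F(A)+\mathbb R^p_+-F(\Omega)}\cap\mathbb R^p_-=\{0\}. \tag{6}$$

Definition 2.3 implies (6), so our converse contains the printed one. Our converse also shows that the multipliers can exist only at solutions that are proper in the sense of Definition 2.3. Thus this hypothesis cannot be weakened in the direct assertion. The next example shows that (6) is indeed too weak.

**Example 3.4.** Take Lebesgue measure on $X=[0,1]$, with $n=m=1$ and $p=2$, and let

$$F(\Lambda)=(-\mu(\Lambda),\ \mu(\Lambda)^2),\qquad G\equiv-1,\qquad\Omega=\varnothing.$$

Both functions are convex, differentiable, and $w^*$-continuous, and both qualifications of [10, Theorem 3.11] hold. The set $\{(-s,s^2):0\le s\le1\}+\mathbb R^2_+$ is closed and meets $\mathbb R^2_-$ only at $0$, so (6) holds. But $f^{11}=-1$ and $f^{12}=g^{11}=0$. Hence (3) with $\Lambda_1=X$ reads $-\lambda_1\ge0$, which excludes $\lambda>0$.

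Condition (6) does imply Pareto optimality. For Pareto optimal points the same two lemmas give the following rule, which needs no convexity.

**Corollary 3.5.** *Let $F$ and $G$ be differentiable at a Pareto optimal solution $\Omega$ of* (P1).

(a) *If $G(\Omega)+DG(B)<0$ for some $B\in\Gamma^n$, then* (3) *and* (4) *hold for some $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\nu\in\mathbb R^m_+$. For convex $G$ it suffices that $G(B)<0$.*

(b) *If for each $s=1,\dots,p$ there is $B^s\in\Gamma^n$ with $G(\Omega)+DG(B^s)<0$ and $DF_j(B^s)<0$ for all $j\ne s$, then they hold with $\lambda\in\operatorname{int}\mathbb R^p_+$.*

*Proof.* Define $H$ and $L$ as in the proof of Theorem 3.2. No $\Lambda$ has $H(\Lambda)<0$, so $[H(\Gamma^n)]$ misses the open negative orthant. By Lemma 3.1, the convex cone $[L(\Gamma^n)]$ misses $\{-e\}$. Lemma 2.4 and (1) give a nonzero $(\lambda,\nu)\geqq0$ satisfying (5), and hence (3) and (4). If $\lambda=0$, then (5) fails at $B$. For convex $G$, Lemma 3.1 gives $G(\Omega)+DG(B)\leqq G(B)$. This proves (a).

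For (b), apply (a) with $B=B^1$. If $\lambda_s=0$, then $\lambda\cdot DF(B^s)<0$ because $\lambda\ne0$, and (5) fails at $B^s$. ∎

Part (a) shows that under the printed definition (6), the direct assertion of Theorem 3.2 remains true with nonnegative weights that are not all zero. Part (b) recovers the necessary condition of [10, Theorem 3.23], with the derivatives in its qualification evaluated at $\Omega$ and its side conditions read as (4) and $G(\Omega)\leqq0$.
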